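# On the limits of spatial adaptation by bandwidth selection in tomography

Claude

*Autonomous unpublished manuscript*

Cavalier (2001) estimates a function from noisy samples of its Radon transform by filtered backprojection, with a bandwidth selected at each point from a geometric grid. We determine how much spatial adaptation this method can achieve. The risk is the mean integrated squared error over a Besov ball $B^\beta_{p,q}$, where $1\le p\le2$ and $\beta$ exceeds an explicit bound, equal to $2/p$ in the plane. The threshold constant of the selection rule is taken large enough. For filters tapered to any finite order, we prove that the usual adaptive rate is attained if and only if the associated Fourier multiplier is of weak type $(p,p)$. The untapered filter fails for every $p<2$. For $p<2d/(d+1)$ it loses a power of $n$, even when an oracle picks the bandwidth from the grid. For $p=2d/(d+1)$, it attains the usual rate up to $n^{o(1)}$ if and only if the Bochner–Riesz conjecture holds in $\mathbb R^d$. We also show that the pointwise oracle bound which Cavalier conjectured to be the adaptive rate can be too large by a power of $n$.

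*Keywords:* adaptive methods; Besov classes; Bochner–Riesz means; lower bounds; Radon transform

## 1. Introduction

In statistical tomography, a function $f$ on $\mathbb R^d$ is estimated from $n$ noisy integrals over hyperplanes. For smoothness $\beta$, the benchmark for the mean integrated squared error is $n^{-2\beta/(2\beta+2d-1)}$. Korostelev and Tsybakov (1991) obtained this rate on Sobolev classes. In the white noise model, thresholding methods also handle Besov classes with integrability index $p<2$, whose members may be rough on small sets; see Donoho (1995) and Kerkyacharian *et al.* (2012).

For direct observations of a univariate function, Lepski *et al.* (1997) showed that a kernel estimator with a locally selected bandwidth adapts to such classes, up to a logarithm. Cavalier (2001) carried this method over to tomography, using the ramp filter with a sharp frequency cut-off. He bounded the risk at each point $x$ by an oracle quantity $r_n(x,f)$ and deduced near-optimal pointwise rates on Sobolev classes. He conjectured that his logarithmic factor is necessary and that $r_n(x,f)$ is the adaptive rate. He left open the case of Besov classes and the comparison with wavelet–vaguelette methods.

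The logarithm has since been shown to be necessary on Sobolev scales, by Abhishek and Arya (2020) in the plane and by Brenner Miguel and Steck (2023) in emission tomography. Both papers keep the sharp cut-off. To our knowledge, the behaviour of these estimators under inhomogeneous smoothness has not been determined.

We show that it is governed by the $L_p$ theory of spherical summation of Fourier integrals. We work with geometric grids, a large threshold constant, and Besov classes satisfying condition (6) below. Theorem 1 characterizes the filters of finite order for which local bandwidth selection attains the usual rate. Theorem 2 gives a lower bound for every selector, and exact rates in a range of $p$. Theorem 3 identifies the exponent of the risk with a Bochner–Riesz index. Theorem 4 shows that $r_n(x,f)$ can exceed the risk of Cavalier's own estimator by a power of $n$.

The main step is to turn a failure of weak type into a function whose bias is large on a fixed proportion of the image, at all coarse bandwidths at once. For this we use a multiscale form of the random translation argument of Stein (1961). The upper bounds follow the scheme of Lepski *et al.* (1997), and the test function in Theorem 4 is due to Tao (1998). Section 2 contains the results and Section 3 the proofs.

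## 2. Model and results

Let $d\ge2$, let $D_\rho$ be the ball of radius $\rho$ centred at the origin, and put $D=D_1$. Let $B(L)$ be the class of real functions which vanish outside $D$ and are bounded by $L$. Write $\mathcal Rf(s,u)$ for the integral of $f$ over the hyperplane $\{y:\langle y,s\rangle=u\}$. We observe
$$Y_i=\mathcal Rf(s_i,u_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The $(s_i,u_i)$ are uniform on $S^{d-1}\times[-1,1]$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed, and all these variables are independent.

A *window of order* $\nu\ge0$ is a function
$$W(r)=w(r)(1-r^2)_+^\nu$$
which equals 1 near the origin, where $w$ is real, even and $C^\infty$, and $w(1)\ne0$. The *sharp window*, the indicator of $[-1,1]$, has order 0.

Fix $a>1$ and put $R_j=a^j$. Let $j_n$ be the largest $j$ with $R_j\le n/\log n$. For $0\le j\le j_n$, the estimator with bandwidth $1/R_j$ is
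$$\bar f_j(x)=\frac1n\sum_{i=1}^nK_j(\langle s_i,x\rangle-u_i)Y_i,\qquad K_j(u)=\frac{2|S^{d-1}|}{(2\pi)^d}\int_0^{R_j}r^{d-1}W(r/R_j)\cos(ur)\,dr.\tag{2}$$
Let $T_R$ be the operator with Fourier multiplier $W(|\omega|/R)$. By the projection theorem, as in Lemma 3 of Cavalier (2001), $E_f\bar f_j(x)=T_{R_j}f(x)$ for $f\in B(L)$.

With $\mu_d$ the volume of the unit ball of $\mathbb R^{d-1}$, set
$$v_j^2=\frac{\mu_d^2L^2+\sigma^2}{2n}\int K_j^2=c^*\frac{R_j^{2d-1}}n,\qquad v_{jk}^2=\frac{\mu_d^2L^2+\sigma^2}{2n}\int(K_j-K_k)^2.\tag{3}$$
Put $\lambda_j=\max\{1,(c_2\log R_j)^{1/2}\}$ and $t_j=v_j\lambda_j$. The adaptive estimator is $f^*(x)=\bar f_{\hat\jmath(x)}(x)$, where
$$\hat\jmath(x)=\min\{j:\ |\bar f_j(x)-\bar f_k(x)|\le t_j+v_{jk}\lambda_k\ \text{ for all } j<k\le j_n\}.\tag{4}$$
For the sharp window this is Cavalier's estimator, with largest bandwidth 1. Throughout, $c_2$ is a fixed constant, large enough in terms of $d,a,W,L,\sigma$.

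We consider the class
$$\mathcal F=\{f\in B(L):\|f\|_{B^\beta_{p,q}(\mathbb R^d)}\le L'\},\tag{5}$$
where $L,L'>0$, and **we always assume** that
$$1\le p\le2,\qquad1\le q\le\infty,\qquad\beta>\max\Big\{\frac dp,\ (3d-2)\Big(\frac1p-\frac12\Big)\Big\}.\tag{6}$$
For $d=2$ the last condition is $\beta>2/p$, the usual condition for continuity. Define
$$Q_n^*=\sup_{f\in\mathcal F}\int_DE_f(f^*(x)-f(x))^2dx,\qquad Q_n^\circ=\sup_{f\in\mathcal F}\int_DE_f\min_{j\le j_n}(\bar f_j(x)-f(x))^2dx.$$
The second quantity is the risk of an oracle which sees both the data and $f$. It bounds from below the risk of every rule that selects from the grid, and it does not involve $c_2$. Finally, write
$$e(b)=\frac{2b}{2b+2d-1}.$$

Recall that $T$ is of weak type $(p,p)$ if $\tau|\{|Tg|>\tau\}|^{1/p}\le C\|g\|_p$ for all $g$ and all $\tau>0$.

**Theorem 1.** *For any window, the following are equivalent:*

(i) *$T_1$ is of weak type $(p,p)$;*

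(ii) *$Q_n^*=O((\log n/n)^{e(\beta)})$;*

(iii) *$Q_n^\circ=O(n^{-e(\beta)})$.*

*All three hold if $\nu>(d-1)/2$. For the sharp window, all three fail for every $p<2$.*

Thus the univariate theory carries over to tomography when the filter is tapered enough, but not for the filter used by Cavalier. For $p$ close to 2, the obstruction is the Besicovitch set in the ball multiplier theorem of Fefferman (1971).

We next measure the loss. Let $P^\mu$ be the Bochner–Riesz operator, with multiplier $(1-|\omega|^2)_+^\mu$, and put
$$\nu_0=d\Big(\frac1p-\frac12\Big)-\frac12.$$
The operator $P^{\nu_0}$ is known to be of weak type $(p,p)$ when
$$d=2\ \text{ and }\ 1\le p<\frac43,\qquad\text{or}\qquad1\le p\le\frac{2(d+1)}{d+3}.\tag{7}$$
The first case is due to Seeger (1996), and the second to Christ (1987; 1988) and Tao (1996).

**Theorem 2.** *For a window of order $\nu$, let $\beta_0=\beta-(\nu_0-\nu)_+$. There is $c>0$ such that, for $n$ large,*
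$$Q_n^*\ge Q_n^\circ\ge c\,n^{-e(\beta_0)}.$$
*If $\nu_0>0$ and $P^{\nu_0}$ is of weak type $(p,p)$, in particular under (7), then*
$$Q_n^\circ\asymp n^{-e(\beta_0)},\qquad Q_n^*\asymp(\log n/n)^{e(\beta_0)}.$$

For example, let $d=2$, $p=1$ and $\beta=3$. Cavalier's estimator has risk of exact order $(\log n/n)^{5/8}$, and no selector improves the exponent $5/8$. Any window of order at least $1/2$ gives $(\log n/n)^{2/3}$, and no window of lower order does.

For general $p$, define
$$\nu_*=\inf\{\mu>0:P^\mu\text{ is bounded on }L_p(\mathbb R^d)\}.$$
The Bochner–Riesz conjecture states that $\nu_*=\max(\nu_0,0)$ for all $p\in[1,2]$. By interpolation, it is equivalent to the statement that $\nu_*=0$ at $p=2d/(d+1)$.

**Theorem 3.** *For a window of order $\nu$,*
$$\limsup_{n\to\infty}\frac{\log Q_n^*}{\log n}=-e\big(\beta-(\nu_*-\nu)_+\big).$$
*In particular, take the sharp window, $p=2d/(d+1)$, and any one pair $(\beta,q)$ satisfying (6). Then $Q_n^*\le n^{-e(\beta)+o(1)}$ if and only if the Bochner–Riesz conjecture holds in $\mathbb R^d$.*

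The conjecture was proved for $d=2$ by Carleson and Sjölin (1972). A proof for $d=3$, which we do not use, is announced in OpenAI (2026). In the plane, Cavalier's estimator therefore loses a power of $n$ for $p<4/3$. For $4/3\le p<2$ it loses a factor which is unbounded but is $n^{o(1)}$. We do not determine the exact order of this factor.

We turn to the pointwise oracle. For the sharp window, Theorem 2 of Cavalier (2001) bounds $E_f(f^*(x)-f(x))^2$ by a constant times
$$r_n(x,f)=\inf_{1\le R\le n/\log n}\Big\{\sup_{R'\ge R}(T_{R'}f(x)-f(x))^2+c^*R^{2d-1}\frac{\log n}n\Big\}.$$

**Theorem 4.** *Take the sharp window and $1\le p<2-1/d$, and put $\nu_1=(2d-1)/(2p)-d/2$. There is $c>0$ such that, for $n$ large, one can find $f_n\in\mathcal F$ supported in $D_{1/4}$ and a set $\Gamma_n\subset D\setminus D_{1/2}$ with $|\Gamma_n|\ge c$ and*
$$r_n(x,f_n)\ge c(\log n/n)^{e(\beta-\nu_1)},\qquad x\in\Gamma_n.$$
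*Suppose also that $\nu_1>\nu_*$. This holds for $d=2$ and $1<p<3/2$, and in any dimension for $1<p\le2(d+1)/(d+3)$. Then, for some $\epsilon>0$,*
$$E_{f_n}(f^*(x)-f_n(x))^2\le n^{-\epsilon}\,r_n(x,f_n)$$
*on at least half of $\Gamma_n$.*

So $r_n(x,f)$ is not the best risk available to an adaptive estimator. It takes the supremum of the bias over all finer bandwidths, whereas $f^*$ only meets those in the grid, and for spherical summation the two differ polynomially.

## 3. Proofs

The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, may depend on the fixed parameters. They do not depend on $n$, $x$, $f\in\mathcal F$ or the resolution levels. The letter $M$ denotes an arbitrarily large exponent. We write
$$b_j=T_{R_j}f-f,\qquad\xi_j=\bar f_j-T_{R_j}f,\qquad\kappa_0=(d-1)(1/p-1/2).$$
By (6),
$$\beta-\kappa_0>(2d-1)(1/p-1/2).\tag{8}$$

The central quantity is the local weak-type norm
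$$N(R)=\sup\ \tau\,|\{x\in D_R:|T_1g(x)|>\tau\}|^{1/p},$$
where the supremum is over $\tau>0$ and real $g$ supported in $D_R$ with $\|g\|_p\le1$. It is positive and non-decreasing, and it is bounded exactly when $T_1$ is of weak type $(p,p)$. By dilation, the corresponding norm of $T_R$ on $D_\rho$ is $N(\rho R)$.

The first lemma collects standard reductions from the theory of Bochner–Riesz means. Its lower bound is the example of Herz (1954).

**Lemma 1.** *Let $R\ge1$.*

(a) *$R^{(\nu_0-\nu)_+}\lesssim N(R)\lesssim R^{\kappa_0}$.*

(b) *If $P^\mu$ is of weak type $(p,p)$, then $N(R)\lesssim R^{(\mu-\nu)_+}$.*

(c) *$\limsup_{R\to\infty}\log N(R)/\log R=(\nu_*-\nu)_+$.*

**Proof.** Since $w(1)\neq0$, there are convolutions $H_1,H_2,H_3$ with real Schwartz functions such that
$$T_1=P^\nu H_1,\qquad P^\nu=T_1H_2+H_3.\tag{9}$$
The kernel of $P^\nu$ is a multiple of $|x|^{-d/2-\nu}J_{d/2+\nu}(|x|)$. Hence the kernel $\Omega$ of $T_1$ satisfies $|\Omega(x)|\lesssim(1+|x|)^{-(d+1)/2-\nu}$.

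(a) The norm of $T_1$ is $O(R^{(d-1)/2})$ on $L_1(D_R)$ and $O(1)$ on $L_2$. Interpolation gives the upper bound.

Let $g$ be the kernel of $H_2$. By (9) and the Bessel asymptotics, $|T_1g|\gtrsim R^{-(d+1)/2-\nu}$ on a fixed proportion of $D_R$, for $R$ large. Truncating $g$ to $D_R$ changes $T_1g$ by $O(R^{-M})$ uniformly. Thus $N(R)\gtrsim R^{d/p-(d+1)/2-\nu}=R^{\nu_0-\nu}$. Also $N(R)\ge N(1)>0$.

(b) The case $\mu=\nu$ follows from (9), so let $\mu\ne\nu$. If $p=1$, part (a) applied to a window of order $\mu$ forces $\mu\ge(d-1)/2$. The claim then follows by integrating $|\Omega|$ over $D_{2R}$.

For $p>1$ we use a subordination formula. Let $\Phi$ range over a bounded subset of $C_c^\infty(\mathbb R)$, and let $\Psi$ be its Weyl derivative of order $\mu+1$, normalized so that $\Phi(r)=\int(u-r)_+^\mu\Psi(u)du$. Then $\Psi$ vanishes to the right of the support of $\Phi$, $\|\Psi\|_1\lesssim1$, and
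$$\Phi(2^l(|\omega|^2-1))=2^{l\mu}\int(1+2^{-l}u-|\omega|^2)_+^\mu\,\Psi(u)\,du,\qquad l\ge0.\tag{10}$$
So the operator $A_l$ with this multiplier is a superposition of dilates of $P^\mu$, with bounded cut-off frequencies and total mass $O(2^{l\mu})$.

Take a radial $\varphi\in C_c^\infty$ equal to 1 on $D_2$. On $D_R$, the operator $T_1$ acts as convolution with $\Omega(x)\varphi(x/R)$. The multiplier $W_R$ of this kernel is $W(|\cdot|)$ smoothed at scale $1/R$. It is radial, it obeys Schwartz bounds uniformly in $R$ away from the unit sphere, and
$$|\partial^\alpha W_R(\omega)|\lesssim\big(R^{-1}+\big||\omega|-1\big|\big)^{\nu-|\alpha|},\qquad1/2\le|\omega|\le2.$$
A dyadic partition of unity therefore writes $W_R$ as
$$\sum_{0\le l\le\log_2R}2^{-l\nu}\Phi_l(2^l(|\omega|^2-1))$$
plus a uniformly Schwartz function, with the $\Phi_l$ bounded in $C_c^\infty$. Weak $L_p$ is normable for $p>1$, so (10) gives $N(R)\lesssim\sum_{l\le\log_2R}2^{l(\mu-\nu)}\lesssim R^{(\mu-\nu)_+}$.

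(c) By (b), the upper limit is at most $(\nu_*-\nu)_+$. It is non-negative, so it remains to show that $N(R)\lesssim R^\kappa$ implies $\nu_*\le\nu+\kappa$.

Fix $\epsilon>0$. Since $\|T_1g\|_\infty\lesssim\|g\|_p$, integrating the distribution function shows that $T_1$ has norm $O(R^{\kappa+\epsilon})$ on $L_p(D_R)$. By (9) so does $P^\nu$, because for $g$ supported in $D_R$ the function $H_2g$ has $L_2$ norm $O(R^{-M}\|g\|_p)$ outside $D_{2R}$. By (10) with $\mu=\nu$, the operator $A_l$ has norm $O(2^{l\nu}\rho^{\kappa+\epsilon})$ on $L_p(D_\rho)$ for $\rho\ge1$.

Take $\rho=2^{l(1+\epsilon)}$. The kernel of $A_l$ is $O((2^l/|x|)^M)$, so its $L_1$ norm outside $D_\rho$ is bounded. Splitting $\mathbb R^d$ into cubes of side $\rho$ then gives the same bound for $A_l$ on $L_p(\mathbb R^d)$. Finally, for a suitable $\Phi$, $P^\mu$ equals $\sum_l2^{-l\mu}A_l$ plus a Schwartz convolution. It is therefore bounded for every $\mu>\nu+\kappa$. $\square$

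**Lemma 2.** *Let $f\in B(L)$ and $x\in D$.*

(a) *$E_f\xi_j(x)^2\le v_j^2$ and $E_f\xi_j(x)^4\lesssim v_j^4$ for $j\le j_n$.*

(b) *$P_f(|\xi_j(x)-\xi_k(x)|>v_{jk}\lambda_k)\le2R_k^{-8d}$ for $j<k\le j_n$.*

(c) *There is $c>0$ such that, for $n$ large, $x\in D_{1/2}$ and $J\le j_n$,*
$$P_f\Big(\min_{J\le k\le j_n}|\bar f_k(x)-f(x)|\le cv_J\Big)\le\frac18.$$

**Proof.** We have $K_k(u)=R_k^dK_0(R_ku)$ and $|\mathcal Rf|\le\mu_dL$. For $j<k$, the triangle inequality gives $v_k\lesssim v_k-v_j\le v_{jk}\le2v_k$. Let $K$ be $K_k$ or $K_j-K_k$, and put $Z=K(\langle s_1,x\rangle-u_1)Y_1$. Then $E_fZ^2$ is at most $nv_k^2$ or $nv_{jk}^2$ respectively, and
$$E_f|Z|^m\le C\,m!\,(CR_k^d)^{m-2}\,nv_k^2,\qquad m\ge2.$$
Hence $E_f\xi_k^4\lesssim v_k^4(1+R_k/n)$, which proves (a).

By Bernstein's inequality, the probability in (b) is at most
$$2\exp\big(-c\min\{\lambda_k^2,\ \lambda_k(n/R_k)^{1/2}\}\big),$$
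with $c$ independent of $c_2$. Since $n/R_k\ge\log n\ge\log R_k$, part (b) holds for $c_2$ large.

Given the design, $\bar f_k(x)$ is Gaussian with variance $V_k=\sigma^2n^{-2}\sum_iK_k^2(\langle s_i,x\rangle-u_i)$. For $x\in D_{1/2}$,
$$EV_k\ge\frac{\sigma^2}{2n}R_k^{2d-1}\int_{-1/2}^{1/2}K_0^2\gtrsim v_k^2,\qquad\operatorname{var}V_k\lesssim v_k^4R_k/n.$$
The integral is positive because $K_0$ is analytic and non-zero. By Chebyshev's inequality and the bound on the Gaussian density, the probability in (c) is at most
$$C\sum_{k=J}^{j_n}\Big(\frac{R_k}n+\frac{cv_J}{v_k}\Big)\lesssim\frac1{\log n}+c.\qquad\square$$

**Lemma 3.** *For $f\in\mathcal F$, $j\ge0$ and $\tau>0$, we have $\|b_j\|_\infty\lesssim1$ and*
$$\tau\,|\{x\in D:|b_j(x)|>\tau\}|^{1/p}\lesssim N(2R_j)R_j^{-\beta}.$$

**Proof.** Since $\beta>d/p$, the class $\mathcal F$ is bounded in an $L_2$ Sobolev space of order greater than $d/2$. Hence $\|\hat f\|_1\lesssim1$, which gives the first claim.

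Take $\hat U\in C_c^\infty$ radial, equal to 1 near the origin and supported where $W(|\cdot|)=1$. Put $g=f-R_j^dU(R_j\cdot)*f$. Then $b_j=T_{R_j}g-g$ and $\|g\|_p\lesssim R_j^{-\beta}$. To the part of $g$ in $D_2$ we apply the definition of $N(2R_j)$. The remaining part has $L_2$ norm $O(R_j^{-M})$ because $f$ vanishes outside $D$, and so does its image under $T_{R_j}$. $\square$

**Lemma 4.** *If $N(R)\lesssim R^\kappa$ for $R\ge1$, where $0\le\kappa\le\kappa_0$, then*
$$Q_n^*\lesssim(\log n/n)^{e(\beta-\kappa)},\qquad Q_n^\circ\lesssim n^{-e(\beta-\kappa)}.$$

**Proof.** Let $J=J(x)$ be the least $j$ such that $|b_k(x)|\le t_j/2$ for all $j\le k\le j_n$. It exists for $n$ large, since the biases are bounded and $v_{j_n}\to\infty$.

On $\{\hat\jmath\le J\}$, rule (4) gives $|f^*(x)-\bar f_J(x)|\le3t_J$. This event therefore contributes $O(t_J^2)$ to the risk at $x$.

If $\hat\jmath=l+1>J$, then level $l$ failed a test against some $k>l$. As $|b_l(x)-b_k(x)|\le t_J\le t_l$, this implies $|\xi_l(x)-\xi_k(x)|>v_{lk}\lambda_k$. By Lemma 2 and the Cauchy–Schwarz inequality, these events contribute at most
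$$C\sum_{J\le l<j_n}(t_J^2+v_{l+1}^2)R_l^{-4d}\lesssim t_J^2+n^{-1}\lesssim t_J^2.$$
Thus $E_f(f^*(x)-f(x))^2\lesssim t_{J(x)}^2$.

If $J(x)=j\ge1$, then $|b_k(x)|>t_{j-1}/2$ for some $k\ge j-1$. By Lemma 3,
$$|\{x\in D:J(x)=j\}|\lesssim(R_j^{\kappa-\beta}/t_j)^p.$$
Choose $I$ with $R_I^{2(\beta-\kappa)+2d-1}\asymp n/\log n$, so that $t_I\asymp R_I^{\kappa-\beta}$. Then
$$Q_n^*\lesssim t_I^2+\sum_{I<j\le j_n}t_j^{2-p}R_j^{p(\kappa-\beta)}\lesssim t_I^2,$$
because (8) gives $(2-p)(d-1/2)<p(\beta-\kappa)$.

For $Q_n^\circ$, use at each $x$ the least $j$ with $|b_j(x)|\le v_j$. Its risk is at most $2v_j^2$, and the same summation applies with $v_j$ in place of $t_j$. $\square$

We now construct the functions for the lower bounds. Put $N_j=1+N(R_j/8)$, and fix $A\ge2$ such that $W=1$ on $[0,2/A]$.

**Lemma 5.** *For each $j\ge0$ there are a real $g_j\in C_c^\infty(D_{1/4})$, a set $\mathcal E_j\subset D_{1/8}$ and a number $\tau_j>0$ such that*
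$$\|\partial^\alpha g_j\|_p\lesssim R_j^{|\alpha|}\quad\text{for each }\alpha,\tag{11}$$
$$|T_{R_j}g_j-g_j|\ge\tau_j\ \text{ on }\mathcal E_j,\qquad\tau_j|\mathcal E_j|^{1/p}\gtrsim N_j,\tag{12}$$
$$\|T_Rg_j-g_j\|_2\lesssim R^{-M}\quad\text{for }R\ge AR_j.\tag{13}$$

**Proof.** For any fixed finite set of indices $j$, take a non-zero $g_j\in C_c^\infty(D_{1/16})$. The analytic function $T_{R_j}g_j$ cannot agree with $g_j$ throughout $D_{1/8}$, so (11)–(13) hold. We may thus assume that $j$ is large.

Fix $\chi\in C_c^\infty(D_{1/4})$ equal to 1 on $D_{1/6}$. We shall take $g_j=\chi G$, where $G$ has spectrum in $D_{2R_j}$, $\|G\|_p\lesssim1$, and $(1-\chi)G$ is $O(R_j^{-M})$ in every $L_2$ Sobolev norm. Then (11) follows from Bernstein's inequality for band-limited functions. For $R\ge AR_j$ we have $T_RG=G$, so $T_Rg_j-g_j=(\mathrm{Id}-T_R)((1-\chi)G)$. This gives (13). It remains to choose $G$ so that (12) holds. Let $C_1$ be a large constant.

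*Case 1: $N(R_j/8)\ge C_1$.* Choose $h$ supported in $D_{1/8}$ with $\|h\|_p=1$, a level $\tau$, and a set $\mathcal E\subset D_{1/8}$ on which $|T_{R_j}h|>\tau$, such that $\tau|\mathcal E|^{1/p}\ge N(R_j/8)/2$. Let $G=R_j^dU(R_j\cdot)*h$, where now $\hat U\in C_c^\infty(D_2)$ is radial and equals 1 on $D$. This $G$ has the required properties, and $T_{R_j}G=T_{R_j}h$.

Hence $T_{R_j}g_j-g_j$ differs from $T_{R_j}h$ by a function of bounded $L_p(D)$ norm. The difference exceeds $\tau/2$ on a subset of $D$ of measure at most $(C/\tau)^p$, which is at most $|\mathcal E|/2$ if $C_1$ is large. Removing this subset from $\mathcal E$ gives (12), with $\tau_j=\tau/2$.

*Case 2: $N(R_j/8)<C_1$.* Take $G=R_j^{d/p}G_0(R_j\cdot)$, where $G_0\ne0$ is a real Schwartz function with spectrum in $\{1<|\omega|<2\}$. Then $T_{R_j}G=0$, so $T_{R_j}g_j-g_j=-G+O(R_j^{-M})$ on $D_{1/8}$. Thus (12) holds with $\tau_j\asymp R_j^{d/p}$ and $|\mathcal E_j|\asymp R_j^{-d}$. $\square$

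**Lemma 6.** *Fix $\epsilon>0$. For each $J\ge0$ there are $f\in\mathcal F$ and $\Gamma\subset D_{1/2}$, with $|\Gamma|\ge|D_{1/2}|/2$, such that for all $x\in\Gamma$,*
$$|b_j(x)|\gtrsim(R_j/R_J)^\epsilon N_jR_j^{-\beta}\qquad\text{for all }j\le J,\tag{14}$$
$$|b_k(x)|\lesssim N(2AR_J)R_J^{-\beta}\qquad\text{for all }k\ge J.\tag{15}$$

**Proof.** Let $\ell\ge1$ be a large constant. For $j\le J$ put
$$\pi_j=(R_j/R_J)^{\epsilon/3},\qquad\theta_j=|\mathcal E_j|/|D_{5/8}|,\qquad\ell_j=\ell+J-j,\qquad m_j=\lceil\ell_j/\theta_j\rceil.$$
Take independent variables $z_{ji}$ uniform on $D_{5/8}$ and $\zeta_{ji}$ uniform on $[-1,1]$. Define
$$F=\sum_{j=0}^J\pi_jR_j^{-\beta}m_j^{-1/p}\sum_{i=1}^{m_j}\zeta_{ji}\,g_j(\cdot-z_{ji}).$$
This function is supported in $D_{7/8}$.

For $r\le2$ and real $c_i$, we have $E|\sum_i\zeta_{ji}c_i|^r\le(\sum_ic_i^2)^{r/2}\le\sum_i|c_i|^r$. Consequently, for any real function $h$,
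$$E\Big\|m_j^{-1/p}\sum_i\zeta_{ji}h(\cdot-z_{ji})\Big\|_r\le\|h\|_r,\qquad p\le r\le2.\tag{16}$$
For an integer $m>\beta$ and $R\ge1$, we have the interpolation inequality
$$\|h\|_{B^\beta_{p,1}}\lesssim R^\beta\|h\|_p+R^{\beta-m}\sum_{|\alpha|\le m}\|\partial^\alpha h\|_p.\tag{17}$$
Apply (16) with $r=p$ together with (11) and (17), and then with $r=2$ together with (13). Since $\sum_j\pi_j\lesssim1$, we get
$$E\|F\|_{B^\beta_{p,1}}\lesssim1,\qquad E\sum_{k:\,R_k\ge AR_J}\|T_{R_k}F-F\|_2\lesssim R_J^{-\beta}.\tag{18}$$

Fix $x\in D_{1/2}$ and $j\le J$. Each event $\{x-z_{ji}\in\mathcal E_j\}$ has probability $\theta_j$, so with probability at least $1-e^{-\ell_j}$ one of them occurs. Take the first such $i$, and condition on all variables except $\zeta_{ji}$. Then $(T_{R_j}F-F)(x)$ is uniform on an interval of half-length at least
$$h_j=\pi_jR_j^{-\beta}m_j^{-1/p}\tau_j\gtrsim\pi_j\ell_j^{-1/p}N_jR_j^{-\beta}\gtrsim\pi_j^2N_jR_j^{-\beta},$$
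where we used (12) and $m_j\le2\ell_j/\theta_j$. Therefore
$$P\big(|(T_{R_j}F-F)(x)|\le\eta\pi_jh_j\ \text{ for some }j\le J\big)\le\sum_{j\le J}(e^{-\ell_j}+\eta\pi_j)\le\frac1{100},$$
if $\ell$ is large and $\eta$ is small, independently of $J$.

By Fubini's theorem and Markov's inequality, some realization of $F$ satisfies both bounds in (18) without the expectations, and satisfies (14) on three quarters of $D_{1/2}$. The Besov norm dominates the supremum norm, so $f=cF$ belongs to $\mathcal F$ for a small constant $c$.

For (15), apply Lemma 3 to the boundedly many $k\ge J$ with $R_k<AR_J$. For the other $k$, use the second bound in (18) and Chebyshev's inequality. With a large enough constant in (15), this removes at most a further quarter of $D_{1/2}$. $\square$

**Lemma 7.** *Fix $\gamma<\beta$ and $c_0>0$. Let $J\le j_n$ be large enough, and suppose that $\Lambda>0$ satisfies*
$$N_j\ge c_0\Lambda(R_j/R_J)^\gamma\qquad\text{for all }j\le J.\tag{19}$$

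(a) *If $c_0v_J\le\Lambda R_J^{-\beta}$, then $Q_n^\circ\gtrsim v_J^2$.*

(b) *If $c_0t_J\le\Lambda R_J^{-\beta}$ and $c_0N(2AR_J)\le\Lambda$, then $Q_n^*\gtrsim t_J^2$.*

**Proof.** Take $f$ and $\Gamma$ from Lemma 6 with $\epsilon=\beta-\gamma$, and let $x\in\Gamma$. By (14) and (19), $|b_j(x)|\gtrsim\Lambda R_J^{-\beta}$ for all $j\le J$.

(a) We have $|b_j(x)|\ge c'v_J$ for $j\le J$. By Chebyshev's inequality, there is a constant integer $i_1$ such that
$$P_f\Big(\max_{j<J-i_1}|\xi_j(x)|>c'v_J/2\Big)\le\frac18.$$
Lemma 2(c) handles the levels $j\ge J-i_1$. So with probability at least $3/4$, every estimator in the grid has error at least $cv_J$ at $x$. Integrate over $\Gamma$.

(b) Multiply $f$ by $\eta t_J/(\Lambda R_J^{-\beta})$, where $\eta$ is a small constant. This factor is at most 1, so the new function is in $\mathcal F$. By (14) and (15), its biases satisfy
$$|b_j(x)|\ge c't_J\quad(j\le J),\qquad|b_k(x)|\le t_J/2\quad(k\ge J).$$
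By Lemma 2(b), level $J$ passes all the tests in (4) except with probability $O(R_J^{-8d})$. When it does, $\hat\jmath\le J$. Moreover,
$$P_f\Big(\max_{j\le J}|\xi_j(x)|>c't_J/2\Big)\lesssim\lambda_J^{-2}.$$
For $J$ large, $|f^*(x)-f(x)|\ge c't_J/2$ with probability at least $1/2$. Integrate over $\Gamma$. $\square$

**Proof of Theorem 1.** Lemma 4 with $\kappa=0$ shows that (i) implies (ii) and (iii).

Suppose that (i) fails, so that $N(R)\to\infty$. The growth of $N$ might be irregular, and we first select suitable scales. Fix $\gamma\in(\kappa_0,\beta)$. By Lemma 1(a), the positive sequence $N(R_j)R_j^{-\gamma}$ tends to zero. Hence there are infinitely many $J'$ such that
$$N(R_{J'})R_{J'}^{-\gamma}\le N(R_j)R_j^{-\gamma}\qquad\text{for all }j\le J'.$$
Fix an integer $i_0$ with $a^{i_0}\ge\max(8,2A)$, and put $J=J'-i_0$ and $\Lambda=N(R_{J'})$. Then $N(2AR_J)\le\Lambda$. For $i_0\le j\le J$,
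$$N_j\ge N(R_{j-i_0})\ge a^{-2i_0\gamma}\Lambda(R_j/R_J)^\gamma.$$
For $j<i_0$, we have $\Lambda(R_j/R_J)^\gamma\lesssim N(1)\lesssim N_j$. So (19) holds with a fixed $c_0$.

Take $n=\lceil\Lambda^{-2}R_J^{2\beta+2d-1}\log R_J\rceil$. Since $1\lesssim\Lambda\lesssim R_J^{\kappa_0}$, we have $J\le j_n$ and $\log n\asymp\log R_J$ for $J$ large. Also $t_J\asymp\Lambda R_J^{-\beta}$. Lemma 7(b) gives
$$Q_n^*\gtrsim\Lambda^2R_J^{-2\beta}\asymp\Lambda^{2-2e(\beta)}(\log n/n)^{e(\beta)}.$$
As $\Lambda\to\infty$ and $e(\beta)<1$, statement (ii) fails. Omitting the factor $\log R_J$ from $n$ and using Lemma 7(a) shows in the same way that (iii) fails.

If $\nu>(d-1)/2$, the kernel of $T_1$ is integrable and (i) holds. For the sharp window, weak type $(p,p)$ with $p<2$ would make the ball multiplier bounded on $L_r$ for $p<r<2$, by Marcinkiewicz interpolation. Fefferman (1971) proved that, for $d\ge2$, it is bounded only when $r=2$. $\square$

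**Proof of Theorem 2.** Put $\kappa=(\nu_0-\nu)_+$. By Lemma 1(a), $\kappa\le\kappa_0$, and (19) holds for every $J$ with $\gamma=\kappa$ and $\Lambda=R_J^\kappa$. Choose $J$ with $R_J^{2\beta_0+2d-1}\asymp n$. Lemma 7(a) gives the first claim.

Under the weak-type hypothesis, Lemma 1(b) shows that $N(R)\asymp R^\kappa$. Both upper bounds now follow from Lemma 4. The lower bound for $Q_n^*$ follows from Lemma 7(b), with $R_J^{2\beta_0+2d-1}\asymp n/\log n$. $\square$

**Proof of Theorem 3.** Put $\kappa=(\nu_*-\nu)_+$. By Lemma 1, $N(R)\lesssim R^{\min(\kappa+\epsilon,\kappa_0)}$ for each $\epsilon>0$. Lemma 4 shows that the upper limit is at most $-e(\beta-\kappa)$.

Conversely, let $\kappa'<\kappa$. By Lemma 1(c) and monotonicity, $N_J\ge R_J^{\kappa'}$ for infinitely many $J$. For such $J$, Lemma 6 gives $f\in\mathcal F$ with $|b_J|\gtrsim R_J^{\kappa'-\beta}$ on $\Gamma$. Choose
$$n\asymp R_J^{2(\beta-\kappa')+2d-1}\log R_J,$$
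with a constant large enough that $|b_J|\ge8t_J$ on $\Gamma$.

Let $x\in\Gamma$. If $\hat\jmath\le J$, then $|f^*(x)-\bar f_J(x)|\le3t_J$, so
$$|f^*(x)-f(x)|\ge5t_J-|\xi_J(x)|.$$
The right-hand side is at least $t_J$ outside an event of probability $1/16$. If $\hat\jmath>J$, the error exceeds $cv_J$ outside the event in Lemma 2(c). Hence, along this sequence,
$$Q_n^*\gtrsim v_J^2=n^{-e(\beta-\kappa')+o(1)}.$$
Letting $\kappa'\uparrow\kappa$ proves the formula. The last assertion follows because $e$ is strictly increasing. $\square$

**Proof of Theorem 4.** Define $R$ by $R^{2(\beta-\nu_1)+2d-1}=n/\log n$. Write $y=(y',y_d)$. Take a non-zero, non-negative $\psi\in C_c^\infty(D)$ and a small constant $\eta>0$, and let
$$h(y)=e^{iRy_d}\,\psi(Ry'/\eta,\ R^{1/2}y_d/\eta).$$
Then $\|h\|_r\asymp R^{-(d-1/2)/r}$ for $r=1,p$. By (17), $\|h\|_{B^\beta_{p,1}}\lesssim R^\beta\|h\|_p$.

Consider a point $x$ in the sector $\{1/2<|x|\le1,\ x_d\ge|x|/2\}$, and put $R'=R|x|/x_d\in[R,2R]$. For $|z|\asymp1$, the kernel of $T_{R'}$ equals
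$$(R')^{(d-1)/2}|z|^{-(d+1)/2}\big(c_+e^{iR'|z|}+c_-e^{-iR'|z|}+O(R^{-1})\big),\qquad c_\pm\ne0.$$
On the support of $h$, Taylor's formula gives
$$R'|x-y|+Ry_d=R'|x|+O(\eta).$$
So, for $\eta$ small, the first exponential contributes at least $cR^{(d-1)/2}\|h\|_1$ in modulus to $T_{R'}h(x)$. For the second exponential, the phase $Ry_d-R'|x-y|$ has $y_d$-derivative at least $R$. One integration by parts shows that its contribution is smaller by a factor $O(R^{-1/2})$. Hence
$$|T_{R'}h(x)|\gtrsim R^{-d/2}\asymp R^{\nu_1}\|h\|_p.$$

Either the real or the imaginary part of $h$ satisfies this bound on at least half of the sector. Call that set $\Gamma_n$, and let $f_n$ be that part multiplied by $cR^{-\beta}/\|h\|_p$. For $c$ small and $n$ large, $f_n$ lies in $\mathcal F$ and is supported in $D_{1/4}$. In particular, $f_n=0$ on $\Gamma_n$.

Now let $x\in\Gamma_n$ and consider the infimum defining $r_n(x,f_n)$. A cut-off frequency at most $R$ gives a bias term at least $cR^{2(\nu_1-\beta)}$. A larger one gives a variance term at least $c^*R^{2d-1}\log n/n$. Both are of order $(\log n/n)^{e(\beta-\nu_1)}$, which proves the first claim.

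By Theorem 3 and Markov's inequality, the risk of $f^*$ at $f_n$ is at most $n^{-e(\beta-\nu_*)+o(1)}$ on half of $\Gamma_n$. This proves the second claim when $\nu_1>\nu_*$.

In the stated ranges we have $\nu_*=\max(\nu_0,0)$. For $d=2$ this is the theorem of Carleson and Sjölin (1972). In the other range it follows from the weak-type results under (7) and Lemma 1. Finally, $\nu_1>0$ for $p<2-1/d$, and $\nu_1-\nu_0=(1-1/p)/2>0$ for $p>1$. $\square$
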